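\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\Pn}{\mathfrak{P}_n}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\GL}{GL}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{alg}[thm]{Algorithm}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}[thm]{Example}
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}
\title{Affine Types of Codeword Polytopes and Hierarchical Models}
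\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Kahle, Wenzel and Ay listed the full dimensional 0/1-polytopes whose
vertices form a binary linear code. We refine this classification by
passing to affine equivalence. To the polytope of a linear code over any
finite field we attach a non-negative affine invariant, the defect, which
vanishes exactly for marginal polytopes of hierarchical models. In each
characteristic, the affine types of defect zero correspond bijectively to
isomorphism classes of simplicial complexes, and their codes can be
recognized in time polynomial in the length and the field size. In the
binary case we also find the asymptotic number of all affine types.
\end{abstract}

\maketitle

\section{Introduction}
The marginal polytope of a hierarchical model consists of all
expectations of its sufficient statistic. Since the statistic can be
chosen in many ways, the model determines this polytope only up to affine
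equivalence. In coding theory one meets the convex hull of a linear code,
the codeword polytope, as the feasible region of maximum likelihood
decoding.

Kahle, Wenzel and Ay \cite{KWA} represented every binary marginal
polytope as a codeword polytope. Their main theorem generates recursively
the set $\Pn$ of all $n$-dimensional polytopes whose vertices form a
subgroup of $\set{0,1}^n$, and yields a recursion for $c_n=\abs{\Pn}$.
The members of $\Pn$ come from the codes without zero or repeated
coordinates, as one also sees from the dimension formula of Barahona and
Gr\"otschel \cite{BG}. This list does not tell which of its members are
affinely equivalent. Nor does it single out the marginal polytopes: the
test proposed in \cite{KWA} depends on the choice of a generator matrix,
as an example there shows. Later, Coons, Cummings, Hollering and Maraj
\cite{CCHM} studied facets and volumes of binary marginal polytopes in
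the same coordinates. Friese and Ladisch \cite{FL} described the affine
symmetries of a class of polytopes containing $\Pn$. Sei, Aoki and
Takemura \cite{SAT} determined the symmetries of hierarchical models with
at most one binary variable and with maximal marginal tables of distinct
sizes.

Our main result, Theorem \ref{thm:main}, characterizes and classifies the
marginal polytopes among the codeword polytopes over all finite fields.
It rests on an inequality between two affine invariants, the least weight
of a basis and a multiple of the logarithmic determinant of the vertex
lattice. Equality holds exactly for marginal polytopes. In that case every
basis of least weight displays the model, the model is unique, and it can
be found in polynomial time. For every member of $\Pn$, the gap in the
inequality bounds the distance from a hierarchical model. We also show
that $\Pn$ has $(1+o(1))c_n/n!$ affine types, of which $n^{(1+o(1))n}$
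are marginal polytopes. We do not describe all affine equivalences in
$\Pn$. Those between inequivalent codes require a positive gap and an
automorphism group of even order, and they do occur for $n=28$.

Section \ref{sec:prelim} sets up common coordinates for both kinds of
polytopes. The inequality is proved in Section \ref{sec:defect}, and
Section \ref{sec:iso} compares two hierarchical models with the same
polytope. Section \ref{sec:class} contains the algorithm, the main
theorem, and the enumeration.

\section{Preliminaries}\label{sec:prelim}
\subsection{Codeword Polytopes}
Let $p$ be a prime, $\zeta$ a primitive complex $p$-th root of unity, and
$\X=\F_p^N$ with $N\geq1$. For $A\subseteq[N]=\set{1,\ldots,N}$ we write
$\X_A$ for the coordinate subspace on $A$, $x_A$ for the projection of
$x$ to it, and $1_A$ for the indicator vector of $A$. The unit vectors
are $e_1,\ldots,e_N$.

\begin{defn}
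A \emph{cone} is a spanning subset $S\subseteq\F_p^N$ that is closed
under multiplication by all scalars, including $0$. Its \emph{polytope}
and its \emph{weight function} are
\[
P_S=\conv\set{v_x:x\in\X},\qquad w(x)=\abs{\set{s\in S:\ip sx\neq0}},
\]
where $v_x=(\zeta^{\ip sx})_{s\in S}\in\mathbb{C}^S$. Cones in the same
orbit of $\GL_N(\F_p)$ are \emph{equivalent}, and $\Aut(S)$ is the
stabilizer of $S$ in this group.
\end{defn}

The points $v_x$ are distinct and lie on a sphere, so they are the
vertices of $P_S$. Evaluating the affine functions at the vertices gives
a space $\I_S\subseteq\mathbb{R}^\X$. It consists of the real functions
in the span of the characters $x\mapsto\zeta^{\ip sx}$, $s\in S$. Hence
$\dim P_S=\abs S-1$. Each basis $\B=(b_1,\ldots,b_N)$ of $\X$ gives an
equivalent cone
\[
S^{\B}=\set{(\ip s{b_1},\ldots,\ip s{b_N}):s\in S},
\]
in which $e_i$ has weight $w(b_i)$.

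Let $C\subseteq\F_q^\ell$ be a non-zero linear code, with $q$ a power of
$p$. Replace each letter of a codeword by the corresponding unit vector
of $\mathbb{R}^{\F_q}$. The convex hull of the resulting points is the
\emph{codeword polytope} of $C$, cf.\ \cite{FSBG}. Its affine functions
are the sums of functions of single letters $c_j$, and these are spanned
by the characters $\zeta^{\operatorname{Tr}(\lambda c_j)}$,
$\lambda\in\F_q$. After identifying $C$ with $\X$, the linear forms
$\operatorname{Tr}(\lambda c_j)$ make up a cone $S$ with
$\abs S\leq q\ell$, and the codeword polytope is affinely equivalent to
$P_S$. Every cone arises from a code over $\F_p$ in this way.

For $q=2$ we identify the codeword polytope with $\conv(C)$. If it
belongs to $\Pn$, then $S$ consists of $0$ and the $n$ distinct columns
of a generator matrix, and $w$ is the Hamming weight. Two members of
$\Pn$ have equivalent cones exactly if they differ by a permutation of
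coordinates, and $\Aut(S)$ is the permutation group of the code.

\subsection{Marginal Polytopes}
As in \cite{KWA}, a \emph{hypergraph} is a family $\A$ of non-empty
subsets of $[N]$ that contains all singletons and is closed under taking
non-empty subsets. Thus $\A\cup\set\emptyset$ is a simplicial complex,
whose members we call \emph{faces}. Let each $i\in[N]$ index a variable
with finitely many states, at least two. The \emph{interaction space} of
the hierarchical model is $\I_\A=\sum_{A\in\A}\I_A$, where $\I_A$
consists of the real functions of the variables in $A$. A \emph{marginal
polytope} is a polytope whose vertices are indexed by the joint states in
such a way that its affine functions form $\I_\A$.

If all variables have $p$ states, then $\I_\A=\I_S$ for the cone
\[
S=S_\A=\set{s\in\F_p^N:\supp(s)\text{ is a face}}.
\]
Identify $\F_p$ with $\set{0,\ldots,p-1}$, order $\F_p^N$ componentwise,
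and put $\abs a=\sum_ia_i\in\Z$. A \emph{down-set} is a subset that
contains with each element all smaller ones. The cones $S_\A$ are exactly
the cones that are down-sets. Indeed, if such a cone contains a vector
with support $A$, then it contains $1_A$, hence $(p-1)1_A$, and hence
$\X_A$.

\subsection{Affine Equivalence}
The following is a special case of a known criterion, see
\cite[Proposition 3.1]{FL}. Primes refer to a second cone $S'$ in
$\F_p^N$.

\begin{prop}\label{prop:isometry}
For a bijection $f:\X\to\X$, the following are equivalent:
\begin{enumerate}[(i)]
\item The map $v_x\mapsto v'_{f(x)}$ extends to an affine equivalence
$P_S\to P_{S'}$.
\item $\I_{S'}\circ f=\I_S$.
\item $\ip{v'_{f(x)}}{v'_{f(y)}}=\ip{v_x}{v_y}$ for all $x,y$, with the
Hermitian product.
\item $w'(f(x)-f(y))=w(x-y)$ for all $x,y$.
\end{enumerate}
\end{prop}
\begin{proof}
Both (i) and (ii) say that $f$ matches the affine dependencies of the two
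vertex sets. The matrix $p^{-N}\ip{v_x}{v_y}$ is the orthogonal projection
onto $\I_S$, so (ii) and (iii) are equivalent. Summing over the lines
through $0$ in $S$ gives
\begin{equation}\label{eq:gram}
\ip{v_x}{v_y}=\sum_{s\in S}\zeta^{\ip s{x-y}}=\abs S-\frac p{p-1}\,w(x-y).
\end{equation}
Since the rows of the projection matrix sum to $1$, the values of $w$
determine $\abs S$. Thus (iii) and (iv) are equivalent.
\end{proof}

We call such an $f$ an \emph{isometry}. It need not be affine over
$\F_p$. For instance, if $P_S$ is a simplex, then every permutation of
$\X$ is an isometry.

\section{The Defect of a Codeword Polytope}\label{sec:defect}
The \emph{weight} of a basis of $\X$ is the sum of the weights of its
elements. A basis of least weight is a \emph{minimum basis}, and we
denote its weight by $\mu$. The Gram matrix \eqref{eq:gram} is integral
of rank $\abs S$, so the vectors $v_x$ generate a lattice $\Lambda$ of
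that rank. Let $\det\Lambda$ be the Gram determinant of a basis of
$\Lambda$.

\begin{defn}
The \emph{defect} of $P_S$ is
\[
\delta(P_S)=\mu-\nu,\qquad\text{where }\ \nu=\frac{p-1}p\log_p\det\Lambda.
\]
\end{defn}

\begin{prop}\label{prop:invariant}
The numbers $\mu$, $\nu$ and $\delta$ depend only on the affine type of
$P_S$.
\end{prop}
\begin{proof}
The number of vertices determines $p$ and $N$. For $\nu$ the claim follows
from Proposition \ref{prop:isometry}(iii). Let $V_t$ be the span of the
vectors of weight at most $t$. Any basis has at least $N-\dim V_t$
elements of weight greater than $t$, and a greedily chosen basis attains
this bound for all $t$. Therefore
\begin{equation}\label{eq:mu}
\mu=\sum_{t=0}^\infty(N-\dim V_t).
\end{equation}
Join $x$ and $y$ whenever $w(x-y)\leq t$. The components of this graph
are the cosets of $V_t$, so isometries preserve $\dim V_t$.
\end{proof}

We now compare $\mu$ and $\nu$. For $p=2$, the change of generators in
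the next proof expands a parity into monomials. This is the covariance
map of \cite{KWA,CCHM}; lattices generated by binary codes were studied
by Lov\'asz and Seress \cite{LS}. Passing from a point set to the
down-set of its standard monomials is also a familiar device, see
\cite{ARS}.

\begin{prop}\label{prop:ineq}
Let $S$ be a cone and $W=\sum_iw(e_i)$. There are a down-set $D$
containing all unit vectors and a bijection $\alpha:S\to D$ with
$\alpha(s)\leq s$ for all $s$, such that
\begin{equation}\label{eq:chain}
\frac p2\,\nu\;\leq\;\sum_{a\in D}\abs a\;\leq\;\sum_{s\in S}\abs s
\;=\;\frac p2\,W.
\end{equation}
Moreover, $\nu=W$ holds if and only if $S$ is a down-set.
\end{prop}
\begin{proof}
The coordinate $s_i$ takes all non-zero values equally often on $S$.
Hence $\sum_ss_i=\frac p2w(e_i)$, which gives the equality in
\eqref{eq:chain}.

Put $R=\Z[\zeta]$ and $\pi=\zeta-1$. Recall that $\pi$ generates the only
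prime ideal above $p$ and that $R/\pi R=\F_p$. If $j\neq k$ in $\F_p$,
then $(\zeta^k-\zeta^j)/\pi$ is a unit congruent to $k-j$ modulo $\pi$.
Let $\Omega\subseteq R^S$ be the $R$-module generated by the $v_x$. A
basis of $\Lambda$ generates $\Omega$, and its determinant $d\in R$
satisfies $d\bar d=\det\Lambda$. The index of $\Omega$ is the absolute
norm of $d$, so
\begin{equation}\label{eq:index}
[R^S:\Omega]=(\det\Lambda)^{(p-1)/2}=p^{p\nu/2}.
\end{equation}
For $a\in\F_p^N$ define $g_a\in R^S$ by
\[
g_a(s)=\prod_{i=1}^N\ \prod_{j=0}^{a_i-1}\frac{\zeta^{s_i}-\zeta^j}{\pi}.
\]
Expanding the product shows that $\pi^{\abs a}g_a$ equals $v_a$ plus an
$R$-linear combination of vectors $v_x$ with $x<a$. So the
$\pi^{\abs a}g_a$ also generate $\Omega$. The entry $g_a(s)$ is a unit if
$a\leq s$, and zero otherwise. By triangularity, $(g_a)_{a\in S}$ is a
basis of $R^S$, and the index \eqref{eq:index} divides
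$p^{\sum_s\abs s}$. In particular it is a power of $p$. If $S$ is a
down-set, then $g_a=0$ for $a\notin S$. In this case the index equals
$p^{\sum_s\abs s}$, that is, $\nu=W$.

For general $S$, list the exponents $a\in\set{0,\ldots,p-1}^N$ by
increasing $\abs a$, breaking ties lexicographically. Let $D$ consist of
those $a$ for which the monomial $s^a$, as a function $S\to\F_p$, is not
a linear combination of earlier ones. These monomials form a basis of
$\F_p^S$. Since $S$ spans and contains $0$, the set $D$ contains $0$ and
all $e_i$. Suppose that $a\notin D$ and $a_i<p-1$. Multiply the relation
for $s^a$ by $s_i$, and replace $s_i^p$ by $s_i$ where it occurs. This
expresses $s^{a+e_i}$ by earlier monomials. Hence $D$ is a down-set.

Modulo $\pi$, the function $g_a$ equals $s^a$ plus a combination of
monomials $s^b$ with $b<a$. Thus $u=\det(g_a(s))_{a\in D,s\in S}$ is not
divisible by $\pi$. A non-zero term of this determinant provides the
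bijection $\alpha$, and with it the second inequality. The vectors
$\pi^{\abs a}g_a$ with $a\in D$ generate a submodule of $\Omega$. Its
index in $R^S$ is $p^{\sum_{a\in D}\abs a}$ times the absolute norm of
$u$, which is prime to $p$. The power of $p$ in \eqref{eq:index} divides
this index, and the first inequality follows.

Finally, $\nu=W$ forces $\alpha(s)=s$ for all $s$, so that $S=D$.
\end{proof}

\begin{exmp}
For $\conv(C)\in\Pn$ the vectors $v_x$ are $(1,1-2c_1,\ldots,1-2c_n)$
with $c\in C$. Hence
\[
\nu=n+\log_2[\Z^n:\Z C],
\]
where $\Z C$ is the integer span of the codewords. The even weight code
of length $n\geq3$ has $\mu=2(n-1)$ and index $2$, so its defect is
$n-3$.

The ambiguity observed at the end of \cite{KWA} is explained by
Proposition \ref{prop:ineq}. The two generator matrices given there for
the same code have weights $9$ and $10$. As $\nu=9$, only the first can
display a hypergraph.
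\end{exmp}

\section{Isometries of Hierarchical Models}\label{sec:iso}
In this section $S=S_\A$ and $S'=S_{\A'}$ for hypergraphs $\A,\A'$ on
$[N]$. We will turn an arbitrary isometry, step by step, into a
permutation of the variables. Put $w_i=w(e_i)$, and let $\D_i$ be the set
of faces $A$ for which $A\cup\set i$ is not a face. The vectors $s\in S$
with $\supp(s)\notin\D_i$ form a union of lines in direction $e_i$.
Consequently,
\begin{equation}\label{eq:weight}
w(x)=w_i+\abs{\set{s\in S:\supp(s)\in\D_i,\ \ip sx\neq0}}
\qquad\text{if }x_i\neq0.
\end{equation}

Fix an integer $t\geq1$. Let $H$, $I$ and $L$ be the sets of indices with
$w_i>t$, $w_i=t$ and $w_i<t$, respectively. Call $x$ \emph{tight} if
$w(x)=t$ and $x_I\neq0$. By \eqref{eq:weight}, a tight vector satisfies
$x_H=0$ and
\begin{equation}\label{eq:tight}
\ip sx=0\qquad\text{whenever }i\in\supp(x_I)\text{ and }\supp(s)\in\D_i.
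\end{equation}
Let $M=\set{x_I:x\text{ tight}}$, and let $\Gamma$ be the graph on $\X_I$
in which two vectors are adjacent if their difference lies in $M$. Note
that $e_i\in M$ for $i\in I$. Partition $I$ as finely as possible such
that the support of each element of $M$ lies in one part. We call the
parts \emph{blocks}. Then $\Gamma$ is the Cartesian product of the
connected graphs $\Gamma_J$ defined on $\X_J$ by $M_J=M\cap\X_J$, where
$J$ runs through the blocks.

A permutation $\gamma$ of $\X_J$ \emph{lifts} if there is an isometry $f$
of $S$ with itself such that $f(x)_J=\gamma(x_J)$ and $f(x)_i=x_i$ for
all other $i\in H\cup I$. The permutations that lift form a group
containing the translations.

\begin{prop}\label{prop:blocks}
Each block $J$, with $m=\abs J$, satisfies one of the following:
\begin{enumerate}[(a)]
\item Every automorphism of $\Gamma_J$ lifts. Either
$M_J=\X_J\setminus\set0$, or $p=2$, $m\geq3$ and
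$M_J=\set{y\in\X_J:\abs y\text{ odd}}$.
\item We have $p=2$, $m\geq3$ and $M_J=\set{e_j:j\in J}\cup\set{1_J}$.
Every affine automorphism of $\Gamma_J$ lifts. Four tight vectors whose
projections to $I$ are distinct elements of $M_J$ never sum to zero.
\end{enumerate}
In both cases $\Gamma_J$ is prime, that is, not a Cartesian product of
two smaller graphs.
\end{prop}
\begin{proof}
\textbf{Odd $p$.} Let $x$ be tight and $i,j\in\supp(x_I)$. No member of
$\D_i$ contains $j$, since otherwise two different non-zero values of
$s_j$ would contradict \eqref{eq:tight}. So a maximal face containing $j$
contains $i$. It follows that each maximal face contains $J$ or misses
it. Every permutation of $\X_J$, applied to the coordinates in $J$,
therefore preserves $\I_\A$ and is an isometry. Those fixing $0$ preserve
$M_J$. Hence $M_J=\X_J\setminus\set0$, and (a) holds.

\textbf{Two kinds of symmetries for $p=2$.} We identify vectors with
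sets. Let $u$ be tight and $i\in u_I$. The linear involution
\begin{equation}\label{eq:transvection}
x\mapsto x+x_i(u+e_i)
\end{equation}
preserves $x_i$ and, by \eqref{eq:tight}, the parity of $x$ on each member
of $\D_i$. It fixes $x$ if $x_i=0$. By \eqref{eq:weight} it is an isometry.

Next let $i,j\in u_I$, and let $A$ be a face with $i\in A$, $j\notin A$.
One of $A$ and $A\setminus\set i$ meets $u$ in an odd number of elements,
and so does not lie in $\D_j$. In either case
$(A\setminus\set i)\cup\set j$ is a face. Thus $\A$ is invariant under
exchanging $i$ and $j$, and hence under all permutations of $J$. For each
face $B$ disjoint from $J$ there is therefore a number $r_B\leq m$ such
that, for $A\subseteq J$, the set $A\cup B$ is a face exactly if
$\abs A\leq r_B$.

\textbf{The case that all $r_B$ lie in $\set{0,m-1,m}$.} We have
\[
\abs S-2w(x)=\sum_B(-1)^{\abs{B\cap x}}
\sum_{A\subseteq J,\ \abs A\leq r_B}(-1)^{\abs{A\cap x}}.
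\]
Each inner sum depends only on whether $x_J$ is zero, non-zero and even,
or odd. So every permutation of $\X_J$ that respects the partition into
even and odd vectors gives an isometry when applied to the coordinates in
$J$. Those fixing $0$ show that $M_J$ consists of all odd vectors or of
all non-zero vectors. In the first case $\Gamma_J$ is complete bipartite,
so its automorphisms lift, and $m\neq2$ because $J$ is a block. In the
second case we may assume $m\geq2$. All transpositions of two vectors of
equal parity lift. Conjugate the transposition of $0$ and $e_i+e_j$ by
\eqref{eq:transvection}, where $u_I=e_i+e_j$. This yields the
transposition of $0$ and $e_i$, so all permutations lift. Hence (a) holds.

\textbf{The case that $0<r_B<m-1$ for some $B$.} Then $m\geq3$. Suppose
that $y\in M_J$ contains distinct $i,j$ and misses $k\in J$. Choose
$A\subseteq J\setminus\set{i,j,k}$ with $\abs A=r_B-1$. Both
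$A\cup B\cup\set j$ and $A\cup B\cup\set k$ lie in $\D_i$. A tight vector
projecting to $y$ has different parities on them, contrary to
\eqref{eq:tight}. As $J$ is a block, $M_J$ has the form stated in (b).

A linear automorphism of $\Gamma_J$ is determined by the permutation it
induces on $M_J$. The maps \eqref{eq:transvection} with $u_I=1_J$ induce
the transpositions of $e_i$ and $1_J$, which generate all permutations of
$M_J$. So affine automorphisms lift. The last claim of (b) is clear for
$m\geq4$, where any four elements of $M_J$ are independent. For $m=3$ we
have $r_B=1$, so $B\cup\set j\in\D_i$ for distinct $i,j\in J$. By
\eqref{eq:tight}, a tight vector is even on $B$ if it projects to some
$e_i$ with $i\in J$, and odd on $B$ if it projects to $1_J$. The sum of
the four vectors is thus odd on $B$.

\textbf{Primality.} Suppose that $\Gamma_J$ is a non-trivial product, and
color its edges by the two factors. Both colors occur at every vertex.
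The far ends of two incident edges of different colors are non-adjacent
and have exactly two common neighbors. This excludes the graphs in (a).
Opposite edges of a $4$-cycle in a product have the same color. So in
case (b) the color of $\set{y,y+s}$ depends only on $s\in M_J$. The two
color classes of $M_J$ have the same non-zero sum $\sigma$. Then $0$ and
$\sigma$ are joined by a monochromatic path of each color, which is
impossible in a product.
\end{proof}

The next statement removes the dependence of an isometry on coordinates
that it already preserves. Its proof uses difference operators, as in
\cite[Section 4]{SAT}.

\begin{prop}\label{prop:decouple}
Write $x=(y,z)$ with $y=x_H$. If $f(y,z)=(y,h_y(z))$ is an isometry from
$S_\A$ to $S_{\A'}$, then so is $(y,z)\mapsto(y,h_0(z))$.
\end{prop}
\begin{proof}
For $A\subseteq H$, let $\mathcal{L}_A$ be the sum of the spaces $\I_B$
over all $B$ disjoint from $H$ for which $A\cup B$ is a face. Then
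$\I_\A=\sum_{A\subseteq H}\I_A\otimes\mathcal{L}_A$. We claim that
\[
\mathcal{L}_A=\set{\varphi(0,\cdot):\varphi\in\I_\A,\
\varphi(1_E,\cdot)=0\text{ for all }\emptyset\neq E\subseteq A}.
\]
Given $\psi\in\mathcal{L}_A$, take for $\varphi$ the product of $\psi$
and the indicator of $y_A=0$. Conversely, a function $\varphi$ as on the
right satisfies
$\varphi(0,\cdot)=\sum_{E\subseteq A}(-1)^{\abs E}\varphi(1_E,\cdot)$.
For a face $F$, this alternating sum annihilates $\I_F$ if
$A\not\subseteq F$, and maps $\I_F$ into $\mathcal{L}_A$ otherwise. This
proves the claim.

Composition with $f$ preserves the vanishing conditions. Hence
$\mathcal{L}'_A\circ h_0=\mathcal{L}_A$ for all $A$, and Proposition
\ref{prop:isometry}(ii) applies.
\end{proof}

We need the factorization theorem of Sabidussi and Vizing in the following
form \cite[Chapter 6]{HIK}. An isomorphism between two Cartesian products
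of connected prime graphs consists of a bijection between the factors
together with isomorphisms of corresponding factors.

\begin{prop}\label{prop:unique}
If there is an isometry from $S_\A$ to $S_{\A'}$, then $\A$ and $\A'$ are
isomorphic.
\end{prop}
\begin{proof}
We show by descending induction on $t$ that, after renumbering the
variables of $\A'$, we have $H=H'$ and there is an isometry $f$ with
$f(x)_H=x_H$. For large $t$ both sets are empty. For $t=0$ the statement
says that the identity is an isometry, whence $\A=\A'$.

Assume the statement for some $t\geq1$. By Proposition
\ref{prop:decouple} we may suppose that the coordinates of $f(x)$ outside
$H$ do not depend on $x_H$. By \eqref{eq:weight}, the graph joining $x$
and $y$ when $w(x-y)<t$ has the cosets of $\X_L$ as its components. The
same holds for $\A'$. Thus $f(x)_{I'}=g(x_I)$ for a bijection
$g:\X_I\to\X_{I'}$. Since $f$ preserves differences of weight $t$, this
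is an isomorphism $\Gamma\to\Gamma'$.

By the factorization theorem, $g$ is a product of isomorphisms
$\gamma_J:\Gamma_J\to\Gamma'_{J'}$. Corresponding blocks have the same
size, so we renumber such that $J'=J$. Among the sets $M_J$ listed in
Proposition \ref{prop:blocks} for given $p$ and $m$, two of equal
cardinality coincide. So $M_J=M'_J$, and $\gamma=\gamma_J$ is an
automorphism of $\Gamma'_J$. We claim that it lifts with respect to
$\A'$. Only case (b) for $\A'$ needs an argument, and there it suffices
to show that $\gamma$ is affine.

Let $y\in\X_J$, and let $u,\tilde u$ be tight vectors for $\A$ with
distinct projections $s,\tilde s\in M_J$. Apply $f$ to the closed walk
$y,\ y+u,\ y+u+\tilde u,\ y+\tilde u$. The four successive differences of
the images are tight for $\A'$ and sum to zero. Their projections
$s_1,\ldots,s_4\in M_J$ are not all distinct, by (b). Cyclically
consecutive ones are distinct, as $\gamma$ is injective. Since the sum is
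zero, $s_1=s_3$, that is,
\[
\gamma(y+s)+\gamma(y)=\gamma(y+\tilde s+s)+\gamma(y+\tilde s).
\]
This identity is trivial for $\tilde s=s$. As $M_J$ spans $\X_J$, the
difference $\gamma(y+s)+\gamma(y)$ is independent of $y$ for each
$s\in M_J$. Hence $\gamma$ is affine.

Compose $f$ with the inverses of lifts of all the $\gamma_J$. The result
preserves the coordinates in $H\cup I$, which is the statement for $t-1$.
\end{proof}

\section{Classification}\label{sec:class}
Proposition \ref{prop:ineq} suggests searching for a model in a minimum
basis. Finding such a basis is NP-hard for general binary codes, because
it reveals the minimum distance \cite{Vardy}. For hierarchical models,
however, a short list of candidates suffices.

\begin{alg}\label{alg}\ \\
\textbf{Input:} A cone $S$, given as a list of vectors.\\
\textbf{Candidates:} For each non-zero $v\in S$, solve the linear system
\begin{equation}\label{eq:system}
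\ip vx=1,\qquad\ip sx=0\ \text{ for all }s\in S\text{ with }
s+\F_pv\not\subseteq S.
\end{equation}
If it is solvable, record an affine basis of its solution set.\\
\textbf{Selection:} Go through the recorded vectors by increasing weight,
and keep each one that is linearly independent of those kept before.\\
\textbf{Output:} If the kept vectors form a basis $\B$ and $S^\B$ is a
down-set, return the hypergraph $\A$ with $S^\B=S_\A$. Otherwise reject.
\end{alg}

As $p,N\leq\abs S$, the running time is polynomial in
$\abs S=\dim P_S+1$. For a code given by a generator matrix it is
therefore polynomial in the length and the field size. We come to the
main result.

\begin{thm}\label{thm:main}
Let $P$ be the codeword polytope of a non-zero linear code over a finite
field, and let $S\subseteq\F_p^N$ be its cone. Then $\delta(P)\geq0$, and
the following are equivalent:
\begin{enumerate}[(i)]
\item $P$ is a marginal polytope of a hierarchical model, with arbitrary
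finite state spaces.
\item $\delta(P)=0$.
\item For every minimum basis $\B$ there is a hypergraph $\A$ with
$S^\B=S_\A$.
\item Algorithm \ref{alg} returns a hypergraph.
\end{enumerate}
In this case $\A$ is determined up to isomorphism by the affine type of
$P$, and every cone whose polytope has this affine type is equivalent to
$S$. In particular, for each $p$ the affine types of defect zero and
dimension $n$ correspond bijectively to the isomorphism classes of
hypergraphs with $\sum_{A\in\A}(p-1)^{\abs A}=n$.
\end{thm}
\begin{proof}
Proposition \ref{prop:ineq}, applied to $S^\B$ for a minimum basis $\B$,
gives $\nu\leq\mu$.

\textbf{(i) $\to$ (ii):} The model has $p^N$ joint states, so the number
of states of each variable is a power of $p$. Replace a variable with
$p^r$ states by $r$ variables with $p$ states, lying in the same maximal
faces. This does not change the interaction space. Hence $P$ is affinely
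equivalent to the polytope of some $S_\A$. For that cone, Proposition
\ref{prop:ineq} gives $\nu=W\geq\mu$, so its defect is zero. Now use
Proposition \ref{prop:invariant}.

\textbf{(ii) $\to$ (iii):} The cone $S^\B$ has $W=\mu=\nu$. By
Proposition \ref{prop:ineq} it is a down-set.

\textbf{(iii) $\to$ (iv):} The systems \eqref{eq:system} are compatible
with changes of basis, so we may assume $S=S_\A$. All solutions for a
given $v$ have the same weight, namely $p-1$ times the number of lines of
direction $v$ in $S$. For $v=e_i$ the vector $x=e_i$ is a solution. Thus
$e_i$ is a combination of recorded vectors of weight $w_i$. By
\eqref{eq:weight}, the space $V_t$ is spanned by the $e_i$ with
$w_i\leq t$, and hence by the recorded vectors of weight at most $t$. By
\eqref{eq:mu} the selection produces a minimum basis, which passes the
final test by (iii).

\textbf{(iv) $\to$ (i):} The cone $S$ is equivalent to some $S_\A$.

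Finally, suppose that these conditions hold and that $P_{S'}$ is affinely
equivalent to $P$. Then $S'$ has the same $p$ and $N$, and defect zero.
So $S$ and $S'$ are equivalent to cones $S_\A$ and $S_{\A'}$. These are
isometric, and $\A\cong\A'$ by Proposition \ref{prop:unique}. The last
assertion follows from $\abs{S_\A}-1=\sum_{A\in\A}(p-1)^{\abs A}$.
\end{proof}

For the list $\Pn$ of \cite{KWA} we obtain the following. Let $h_n$ be
the number of affine types of marginal polytopes in $\Pn$.

\begin{cor}\label{cor:binary}
\begin{enumerate}[(i)]
\item For every $P\in\Pn$, each generator matrix of least weight arises
from the incidence matrix of a hypergraph by turning at most $\delta(P)$
zeros into ones.
\item Let $P\in\Pn$ have defect zero, hypergraph $\A$, and $b$ unordered
minimum bases. The members of $\Pn$ affinely equivalent to $P$ are its
images under coordinate permutations. There are
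$n!/(b\abs{\Aut(\A)})$ of them.
\item The number $h_n$ counts the isomorphism classes of hypergraphs with
$n$ members, and $h_n=n^{(1+o(1))n}$.
\end{enumerate}
\end{cor}
\begin{proof}
(i) Apply Proposition \ref{prop:ineq} in a minimum basis. Passing from the
columns $\alpha(s)$ to the columns $s$ changes
$\sum_s\abs s-\sum_{a\in D}\abs a\leq\mu-\nu$ entries.

(ii) The first claim is contained in Theorem \ref{thm:main}, so the number
in question is $n!/\abs{\Aut(S)}$. By the theorem, any two minimum bases
can be ordered so as to give the same cone. Hence $\Aut(S)$, acting
dually on $\X$, is transitive on the unordered minimum bases. The
stabilizer of one of them is $\Aut(\A)$.

(iii) The first claim is again part of the theorem. Make the faces into a
rooted tree in which $A\neq\emptyset$ has parent $A\setminus\set{\max A}$
and label $\max A$, and order siblings by their labels. This labeled
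plane tree with $n$ edges determines $\A$, so $h_n\leq4^nn^n$. For the
lower bound take graphs with $N=\lfloor n/\log n\rfloor$ vertices and
$n-N$ edges. For large $n$ they give at least
$(\binom N2/n)^{n-N}/N!=n^{(1-o(1))n}$ isomorphism classes.
\end{proof}

Table \ref{tab} shows the values that follow from (ii) and (iii) for small
$n$, next to the numbers $c_n$ from \cite{KWA}.

\begin{table}[htpb]
\centering
\begin{tabular}{|l||c|c|c|c|c|c|}
\hline
$n$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline\hline
$c_n$ & 1 & 1 & 2 & 6 & 32 & 248\\
members of defect zero & 1 & 1 & 2 & 5 & 26 & 151\\
$h_n$ & 1 & 1 & 2 & 2 & 3 & 5\\
\hline
\end{tabular}
\caption{Marginal polytopes in $\Pn$ and their affine types.}
\label{tab}
\end{table}

We turn to polytopes of arbitrary defect. The next proof is Babai's Sylow
argument for Cayley structures \cite{Babai}.

\begin{prop}\label{prop:sylow}
Suppose that $p$ does not divide $\abs{\Aut(S)}$. Then every cone $S'$
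with $P_{S'}$ affinely equivalent to $P_S$ is equivalent to $S$.
\end{prop}
\begin{proof}
By Proposition \ref{prop:isometry}(ii), a linear bijection is an isometry
exactly if its transpose maps $S'$ to $S$. Let $G$ be the group of
isometries of $S$ with itself, and $T$ the subgroup of translations. The
normalizer of $T$ in $G$ consists of the affine isometries, so $T$ has
index $\abs{\Aut(S)}$ in it. This index is prime to $p$, and therefore
$T$ is a Sylow $p$-subgroup of $G$. If $f$ is an isometry from $S$ to
$S'$, then $f^{-1}Tf$ is another one. After composing $f$ with an element
of $G$ we may assume $f^{-1}Tf=T$. Then $f$ is affine, and its linear part
is an isometry.
\end{proof}

Let $a_n$ be the number of affine types in $\Pn$. Let $c_n(k)$ count the
members of $\Pn$ with $2^k$ vertices, and $a_n(k)$ their affine types.
Part (i) below uses Wild's theorem \cite{Wild}: if $G_n$ is the number of
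subspaces of $\F_2^n$, then these fall into $(1+o(1))G_n/n!$ classes under
coordinate permutations. Part (ii) uses a count of codes with
automorphisms, in the spirit of \cite{LPR}.

\begin{thm}\label{thm:count}
\begin{enumerate}[(i)]
\item As $n\to\infty$, we have $a_n=(1+o(1))\,c_n/n!$.
\item Fix $\varepsilon>0$ and put $m=2^k-1$. As $k\to\infty$, uniformly in
all $n$ with $\min\set{n,m-n}\geq(2+\varepsilon)k$, we have
\[
a_n(k)=(1+o(1))\frac{c_n(k)}{n!}
=(1+o(1))\frac{\binom mn}{\abs{\GL_k(\F_2)}}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(i) The sum of $1/\abs{\Aut}$ over all classes of codes of length $n$ is
$G_n/n!$. By Wild's theorem, all but $o(G_n/n!)$ classes therefore have
trivial group. At most $n^2G_{n-1}$ codes have a zero or repeated
coordinate. This is $o(G_n)$, because $G_n=2^{n^2/4+O(\log n)}$. Hence
$c_n\sim G_n$, and $\Pn$ consists of $(1+o(1))c_n/n!$ classes, almost all
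with trivial group. By Proposition \ref{prop:sylow}, those with trivial
group have distinct affine types.

(ii) Let $E$ be the average, over all $n$-subsets of
$\F_2^k\setminus\set0$, of the number of elements $g\neq1$ of
$\GL_k(\F_2)$ that preserve the subset. We show that $E\to0$. By taking
complements we may assume $n\leq m/2$.

Suppose that $n\leq3k^2$. There are at most $2^{2kr}$ elements $g$ for
which $g-1$ has rank $r$, and each fixes at most $2^{-r}m$ points. An
invariant $n$-set with $j$ fixed points contains at most $(n-j)/2$
further cycles. The number of such sets is at most
\[
2^{-rj}\binom mj m^{(n-j)/2}\leq
2^{-rj}\Bigl(\frac{2n}{\sqrt m}\Bigr)^{n-j}\binom mn.
\]
Summing over $j$ and $g$, and using $n\geq(2+\varepsilon)k$, we get
\[
E\leq(n+1)\Bigl(\sum_{r\geq1}2^{(2k-n)r}
+2^{k^2}\Bigl(\frac{2n}{\sqrt m}\Bigr)^n\Bigr)\longrightarrow0.
\]

Suppose that $n>3k^2$, and choose each point independently with
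probability $\theta=n/m$. The most likely size of the chosen set is $n$,
so this size has probability at least $2^{-k}$. A cycle of length
$l\geq2$ is chosen entirely or not at all with probability
\[
\theta^l+(1-\theta)^l\leq(\theta^2+(1-\theta)^2)^{l/2}\leq e^{-\theta l/2}.
\]
Each $g\neq1$ moves at least $m/2$ points, so it preserves the set with
probability at most $e^{-n/4}$. Thus $E\leq2^{k^2+k}e^{-3k^2/4}\to0$.

By Burnside's lemma, the number of orbits of $n$-sets is now asymptotic to
$\binom mn/\abs{\GL_k(\F_2)}$. So is the number of orbits with trivial
stabilizer, as they contain all but a fraction $E$ of the sets. A set with
trivial stabilizer spans, since otherwise a transvection would fix it.
Both $c_n(k)/n!$ and, by Proposition \ref{prop:sylow}, $a_n(k)$ lie
between these two numbers of orbits.
\end{proof}

We close by showing that the affine type does not always determine the
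cone, so that some hypothesis is needed in the uniqueness statements of
Theorem \ref{thm:main} and Proposition \ref{prop:sylow}. Closely related
examples are known for Cayley graphs of $\F_2^6$ \cite{Nowitz} and for
bent functions in six variables \cite{PP}.

\begin{exmp}
Put $\kappa(y)=y_1y_2y_3$ for $y\in\F_2^3$, and consider the cones
\begin{align*}
S&=\set0\cup\set{(a,y):y\neq0,\ \ip ay=0},\\
S'&=\set0\cup\set{(a,y):y\neq0,\ \ip ay=\kappa(y)}
\end{align*}
in $\F_2^3\times\F_2^3$. They define members of $\mathfrak{P}_{28}$.
Summing characters first over $a$, we find $w(0,v)=w'(0,v)$ and, for
$u\neq0$,
\[
w(u,v)=14-2(-1)^{\ip uv},\qquad w'(u,v)=14-2(-1)^{\ip uv+\kappa(u)}.
\]
The map $\rho(u)=(u_2u_3,u_1u_3,u_1u_2)$ satisfies
$\ip{u+u'}{\rho(u)+\rho(u')}=\kappa(u+u')$. Hence
$(u,v)\mapsto(u,v+\rho(u))$ is an isometry, and the two polytopes are
affinely equivalent.

The quadratic form $\ip ay$ vanishes on $S$. To see that the cones are
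inequivalent, we show that a quadratic form $Q$ vanishing on $S'$ is zero.
For $y\neq0$, the function $Q(\cdot,y)$ vanishes on a plane parallel to
$y^\perp$. So the polar form of $Q(\cdot,0)$ vanishes on every plane, and
$Q(a,y)=\ip a{\beta(y)}+Q(0,y)$ with $\beta$ affine. It follows that
$\beta(y)=\eta(y)y$ and $Q(0,y)=\eta(y)\kappa(y)$ for $y\neq0$, with
$\eta(y)\in\F_2$. A quadratic form on $\F_2^3$ takes the value $1$ an even
number of times, so $\eta(1,1,1)=0$. The values of $\beta$ on an affine
plane sum to zero. If the plane misses $0$, then the only linear relation
among its four points is that their sum vanishes, so $\eta$ is constant on
it. Any two non-zero vectors lie in such a plane. Therefore $\eta=0$, and
$Q=0$.
\end{exmp}

\end{document}
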